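# A Short Proof that the KSD-B Detects Non-convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrepancy used to evaluate a generative sequence model should approach zero only when the distributions it compares approach each other. Amin, Weinstein and Marks (2023) proved that their kernelized Stein discrepancy for biological sequences, the KSD-B, has this property. Their proof constructs a Markov process, bounds its mixing rate, solves a Stein equation and approximates the solution in a reproducing kernel Hilbert space. We give a self-contained proof, under a page long, that needs none of these steps. One argument covers both scalar field and vector field kernels. It also shows that the Lyapunov condition on the model and the series conditions on the kernel can be deleted from the theorem.

## 1. Introduction

The KSD-B compares a model $p$ with a distribution $q$ over sequences of arbitrary length, using only probability ratios from $p$. It was introduced by Amin et al. (2023), henceforth AWM. Their main theorem (Thm. 5.2, proved as Thm. B.20) says that it *detects non-convergence*: under conditions on $p$ and the kernel $k$, the limit $\text{KSD-B}_{p,k}(q_n)\to0$ forces $q_n\to p$.

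AWM reach this conclusion in four stages:

1. They construct a non-explosive continuous time Markov process with stationary distribution $p$ (Lemma B.1).
2. They obtain a polynomial mixing rate from a Lyapunov function and a subgeometric ergodic theorem (Thms. B.2 and B.4).
3. They integrate the semigroup to solve the Stein equation (Lemma B.19).
4. They approximate the solution using slowly varying cutoffs, with a separate construction for each type of kernel (Thm. B.20).

In this article we work directly with a pointwise limit $q$ of the $q_n$. Testing against delta functions shows that, under $q$, the probability flow into each sequence equals the flow out. By considering the minimum of $q$ and a multiple of $p$, we deduce that $q=ap$ for a constant $a$. One more test function and Markov's inequality give $a=1$. The proof uses only elementary facts about sequences and series.

Sec. 2 recalls the definitions. Sec. 3 states the theorem and compares its hypotheses with the original ones. Sec. 4 concludes. All proofs are in Appx. A.

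**Related Work** Using a coercive test function to keep mass from escaping is an idea of Gorham & Mackey (2017). Hodgkinson et al. (2020, Props. 3 and 4) combine it with separation to control convergence on locally compact spaces, but their criterion for separation assumes an exponentially ergodic process. Barp et al. (2024) develop a general theory of separation and tightness for kernel discrepancies. Srinivasan et al. (2026) treat finite binary spaces, where mass cannot escape.

The closest earlier argument is AWM's own Prop. B.14, which handles *tight* sequences by passing to a subsequence and testing against discrete masses. We borrow that opening move. Together with coercivity, their proposition would already give a shorter route to the vector field half of their theorem. For scalar field kernels, however, it assumes $\sup_n E_{q_n}\mathrm{flux}_p<\infty$, which the theorem does not, and it relies on the construction of the Markov process. Our argument needs neither.

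The fact we use in their place, Lemma A.1, is classical. It is a case of the uniqueness of invariant measures for recurrent chains (Derman, 1954; Norris, 1997, Sec. 1.7). We prove it in full, by the standard lattice argument for fixed points of Markov operators (see Lasota & Mackey, 1994, Ch. 3). Our contribution is to observe that this argument can replace the whole mixing and Stein equation analysis.

## 2. Background

In this section we recall the setting of AWM.

**Sequences and Mutations** Let $S$ be the set of finite strings over a finite alphabet. Write $YMX$ when $Y\neq X$ arises from $X$ by one substitution, insertion or deletion, and let $N(X,Y)$ count the single mutations that turn $X$ into $Y$. Reversing mutations shows that $N(X,Y)=N(Y,X)$. The graph $(S,M)$ is connected, and each vertex has finitely many neighbors.

**Rates** Fix a non-zero, non-decreasing $\chi:[0,\infty)\to[0,\infty)$ with $\chi(0)=0$ and $\chi(t)=t\chi(1/t)$ for $t>0$. Following Zanella (2020), the rates between neighbors and the total rate out of $X$ are

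$$T_{X\to Y}=\chi\!\left(\frac{p(Y)}{p(X)}\right)N(X,Y),\qquad \mathrm{flux}_p(X)=\sum_{YMX}T_{X\to Y}.$$

By convention $T_{X\to Y}=\infty$ when $p(X)=0$, and $0\times\infty=0$.

**The Discrepancy** A vector field is a real function on ordered pairs of neighbors with $g(X,Y)=-g(Y,X)$. For example, a function $f$ on $S$ has the gradient $\nabla f(X,Y)=f(Y)-f(X)$. The Stein operator is

$$\mathcal T_pg(X)=\sum_{YMX}T_{X\to Y}\,g(X,Y).$$

Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H_k$. If $\mathcal H_k$ consists of vector fields, $k$ is a *vector field kernel*, and we put $\mathcal A=\mathcal T_p$. If it consists of functions on $S$, $k$ is a *scalar field kernel*, and we put $\mathcal A=\mathcal T_p\nabla$. In both cases,

$$\text{KSD-B}_{p,k}(q)=\sup_{\|f\|_k\le1}|E_q\mathcal Af|.$$

The supremum is read as $\infty$ if one of the expectations is infinite or undefined. Discarding the undefined ones instead does not affect the theorem (Remark A.3).

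**Discrete Masses** A scalar field kernel has discrete masses if $\mathcal H_k$ contains the indicator $\delta_X$ of every $X\in S$. A vector field kernel has discrete masses if, whenever $YMX$, the space $\mathcal H_k$ contains the field $\delta_{(X,Y)}$ equal to $1$ at $(X,Y)$, to $-1$ at $(Y,X)$ and to $0$ on all other pairs.

## 3. Detecting Non-convergence

In this section we state the main result. We need one assumption on the model and one on the kernel. Write $V=\mathrm{supp}(p)$.

**Assumption 3.1.** The set $V$ is connected in $(S,M)$, and $E_p\mathrm{flux}_p<\infty$.

**Assumption 3.2.** The scalar or vector field kernel $k$ has discrete masses, and there is an $\tilde f\in\mathcal H_k$ such that $\{X\in V:\mathcal A\tilde f(X)\le R\}$ is finite for every real $R$.

**Theorem 3.3.** *Under Asms. 3.1 and 3.2, let $(q_n)_n$ be any sequence of distributions on $S$ with $\text{KSD-B}_{p,k}(q_n)\to0$. Then $q_n\to p$ in total variation, and hence in distribution.*

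The proof is in Appx. A.2. Intuitively, the discrete masses determine the shape of any limit of the $q_n$, and $\tilde f$ determines its total mass.

**The Original Theorem Follows** AWM assume discrete masses together with their Asms. B.3 and B.18.

- Their Asm. B.3 consists of our Asm. 3.1 and a Lyapunov condition.
- Their Asm. B.18 asks for an $\tilde f\in\mathcal H_k$ with $\mathcal A\tilde f(X)\to\infty$ as the length of $X$ grows, and for the divergence of a series (their Eqn. 10 or 11). There are finitely many strings of each length, so this $\tilde f$ satisfies Asm. 3.2.
- For scalar field kernels, their Asm. B.18 alternatively allows $V$ to be finite. Then $\tilde f=0$ satisfies Asm. 3.2.

Thus Thm. 3.3 contains every case of their Thms. 5.2 and B.20.

**The Hypotheses are Strictly Weaker** The Lyapunov condition forces the total deletion rate to exceed the total insertion rate at every sufficiently long sequence. A bounded kernel can detect non-convergence even when this fails (proof in Appx. A.3).

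**Proposition 3.4.** *There are a distribution $p$ and a bounded vector field kernel $k$, with $\text{KSD-B}_{p,k}(p)=0$, that satisfy Asms. 3.1 and 3.2 but violate Asm. B.3 of AWM.*

## 4. Conclusion

We have shown that the KSD-B detects non-convergence using only the balance of probability flow and one coercive test function. AWM's mixing rate and their bound on solutions of the Stein equation remain of independent interest, but the theorem requires neither. To obtain the guarantee for a new model and kernel, it is enough to check Asms. 3.1 and 3.2.

## A. Proofs

Section A.1 defines balance, Section A.2 proves the theorem, and Section A.3 verifies the example.

### A.1. Notation

Call a function $\mu:V\to[0,\infty)$ *balanced* if

$$\sum_{Y\in V:\,YMX}\mu(Y)\,T_{Y\to X}=\mu(X)\,\mathrm{flux}_p(X)\qquad\text{for all }X\in V.\tag{1}$$

We use two properties of the rates.

First, $p$ is balanced. The identity $\chi(t)=t\chi(1/t)$ gives $p(Y)T_{Y\to X}=p(X)T_{X\to Y}$ for neighbors in $V$, and rates from $V$ to its complement vanish because $\chi(0)=0$. Summing over $Y$ gives (1).

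Second, rates between neighbors in $V$ are positive. Indeed, $\chi$ is positive for large $t$, hence for small $t>0$ by the same identity, and hence for all $t>0$ by monotonicity.

### A.2. Proof of the Main Theorem

We first identify the balanced functions. We know nothing about the total flow under such a function, so we cap it by a multiple of $p$, whose total flow is finite.

**Lemma A.1.** *Under Asm. 3.1, every balanced function $q$ equals $ap$ for some $a\ge0$.*

*Proof.* Fix $X_0\in V$, and set $a=q(X_0)/p(X_0)$ and $m=\min(q,ap)$. For each $X\in V$,

$$\sum_{Y\in V:\,YMX}m(Y)\,T_{Y\to X}\le m(X)\,\mathrm{flux}_p(X),$$

because (1) bounds the left side by both $q(X)\mathrm{flux}_p(X)$ and $ap(X)\mathrm{flux}_p(X)$. Sum over $X$, exchanging the order of the non-negative terms on the left. Both sides have the same total, namely

$$\sum_{X\in V}m(X)\,\mathrm{flux}_p(X)\le aE_p\mathrm{flux}_p<\infty.$$

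Hence equality holds at every $X$, and $m$ is balanced.

It follows that $q-m$ and $ap-m$ are balanced, and both vanish at $X_0$. By (1) and positivity of the rates, a balanced function that vanishes at a point also vanishes at its neighbors in $V$. Since $V$ is connected, $q=m=ap$. □

**Theorem A.2.** *(Theorem 3.3) Under Asms. 3.1 and 3.2, $\text{KSD-B}_{p,k}(q_n)\to0$ implies $\|q_n-p\|_{\mathrm{TV}}\to0$.*

*Proof.* Discard the finitely many $n$ with infinite discrepancy. For every $f\in\mathcal H_k$,

$$|E_{q_n}\mathcal Af|\le\|f\|_k\,\text{KSD-B}_{p,k}(q_n)\to0.\tag{2}$$

For $X\in S$, let $e_X=\delta_X$ in the scalar field case and $e_X=\nabla\delta_X=\sum_{YMX}\delta_{(Y,X)}$ in the vector field case. Either way $e_X\in\mathcal H_k$, and

$$\mathcal Ae_X(Y)=\begin{cases}T_{Y\to X}&\text{if }YMX,\\-\mathrm{flux}_p(X)&\text{if }Y=X,\\0&\text{otherwise.}\end{cases}\tag{3}$$

If $X\notin V$ then $\mathcal Ae_X(X)=-\infty$, so finiteness of the discrepancy forces $q_n(X)=0$.

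By the diagonal argument, every subsequence of $(q_n)_n$ has a further subsequence converging pointwise to some $q:V\to[0,1]$. We work along such a subsequence and show that $q=p$.

*The shape of $q$.* Take $f=e_X$ in (2), with $X\in V$. By (3), the expectation is a sum over a fixed finite set, so we may pass to the limit in it. The result is (1) for $q$. By Lemma A.1, $q=ap$, and $a\le1$ by Fatou's lemma.

*The mass of $q$.* By Asm. 3.2, there is a constant $b\geq 0$ such that $F=\mathcal A\tilde f+b$ is non-negative on $V$, and the set $K_R=\{X\in V:F(X)\le R\}$ is finite for each $R>0$. By (2), $E_{q_n}F\to b$. Markov's inequality now gives

$$a\ge q(K_R)=\lim_n q_n(K_R)\ge1-b/R.$$

Letting $R\to\infty$ yields $a=1$.

Every subsequential limit is therefore $p$, so the full sequence converges to $p$ pointwise. By dominated convergence,

$$\|q_n-p\|_{\mathrm{TV}}=\sum_X\max\{p(X)-q_n(X),0\}\to0.\qquad\square$$

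**Remark A.3.** One may instead define the discrepancy as a supremum over only those $f$ for which $E_q\mathcal Af$ exists in $[-\infty,\infty]$, as Barp et al. (2024) do. Finite discrepancy still implies $\mathrm{supp}(q)\subseteq V$, by the following argument from AWM's Lemma B.13. If $D=\mathrm{supp}(q)\setminus V$ is non-empty, connectedness of $S$ gives neighbors $Y\in D$ and $X\notin D$. Then $q(Y)T_{Y\to X}=\infty$ while $q(X)\mathrm{flux}_p(X)<\infty$, so (3) gives $E_q\mathcal Ae_X=\infty$. The rest of the proof is unchanged. It applies (2) only to $\tilde f$ and to $e_X$ with $X\in V$, and their images under $\mathcal A$ are bounded below on $V$.

### A.3. Proof of the Example

*Proof of Proposition 3.4.* Use a one-letter alphabet and identify each string with its length $L\ge0$. Take $\chi(t)=\min(t,1)$ and $p(L)=2^{-\lfloor L/2\rfloor}/4$. The deletion rate at $L$ is $L$. The insertion rate is $L+1$ for even $L$ and $(L+1)/2$ for odd $L$. Thus $\mathrm{flux}_p(L)\le2L+1$, and Asm. 3.1 holds. Insertion is faster than deletion at every even $L$, so Asm. B.3 of AWM fails.

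For $L\ge1$, let $g(L,L-1)=-g(L-1,L)$ equal $3$ when $L$ is even and $2$ when $L$ is odd. Then

$$\mathcal T_pg(L)=\begin{cases}L-2&L\text{ even},\\(L-3)/2&L\text{ odd},\end{cases}$$

which tends to infinity. On ordered pairs of neighbors $u,u'$, define the bounded kernel

$$k(u,u')=g(u)g(u')+\sum_{L\ge1}\delta_{(L,L-1)}(u)\,\delta_{(L,L-1)}(u').$$

The space $\mathcal H_k$ consists of the fields $cg+\sum_Lc_L\delta_{(L,L-1)}$ with $c\in\mathbb R$ and $\sum_Lc_L^2<\infty$. Hence Asm. 3.2 holds with $\tilde f=g$.

Finally, every $f\in\mathcal H_k$ is bounded, so the sum $E_p\mathcal T_pf=\sum_X\sum_{YMX}p(X)T_{X\to Y}f(X,Y)$ converges absolutely. The terms for $(X,Y)$ and $(Y,X)$ cancel, and so $\text{KSD-B}_{p,k}(p)=0$. □
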